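# V-share Beyond Contraction: A Sharp Stability Threshold and Undecidable Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

V-share (Saha et al., 2026) combines a state-value update shared by all actions with an action-specific correction of weight $\beta$. Its single-timescale guarantees need $\beta$ to be of the order of the horizon $H=1/(1-\gamma)$. We determine how far this requirement can be lowered. When $\beta\gtrsim\sqrt{H\log H}$, the limiting ODE converges on every finite MDP, and the sampled iterates converge almost surely. For the ODE this order is exact: below a constant multiple of it, we construct a periodic orbit. If all states are visited equally often, the threshold is $\Theta(\sqrt H)$.

Below a constant multiple of $\sqrt H$, V-share can run arbitrary programs. From any program we compute a two-action MDP on which the sampled algorithm, started at zero, converges with probability at least $0.99$ if the program halts and at most $0.01$ otherwise. The same holds for tabular dueling Q-learning at $\gamma=0.999$.

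## 1 Introduction

Tabular Q-learning changes one action-value per sample, and it converges on every finite discounted MDP. Advantage-based methods also pass each temporal-difference error to the other actions of the visited state. This value sharing often speeds up learning, but it destroys the monotonicity behind the classical theory.

Saha et al. (2026) recover a theory for their algorithm V-share by weighting the action-specific update heavily. Once the weight $\beta$ exceeds a threshold of order $H$, the mean dynamics contract in the sup norm, and convergence guarantees follow. The shared update is then only an $O(1/H)$ fraction of the action-specific one, whereas their deep RL experiments use $\beta=1$ by default. We therefore ask:

*How small can $\beta$ be made, and what can be guaranteed when it is smaller?*

**Contributions.**

1. We prove almost-sure convergence for $\beta\gtrsim\sqrt{H\log H}$, and for $\beta\gtrsim\sqrt H$ under uniform state visitation.
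2. We prove a matching lower bound for the limiting ODE, including the logarithm. It rules out finite-time guarantees of the form given by Saha et al.
3. For $\beta\lesssim\sqrt H$, we show that convergence of the sampled algorithm is undecidable, and that no computable function bounds its convergence time.

**Related work.** Tabular advantage-based methods were studied by Tang et al. (2023) and Daley et al. (2025). Lee (2026) gives a sufficient joint-spectral-radius condition for dueling Q-learning. The closest work is Saha et al. (2026), whose threshold is, to our knowledge, the best published one for V-share. Nonconvergent examples are known for other tabular methods (Kozuno et al., 2021; Antrobius and Zhang, 2026).

Undecidability is known for saturated linear systems (Blondel et al., 2001) and for noiseless replicator dynamics (Andrade et al., 2022). Persistent noise can remove such behavior (Braverman et al., 2012). Our simulation must survive Markovian sampling, and it must work in a system whose only equilibrium is $Q^\star$. It uses FRACTRAN (Conway, 1987), the two-phase clocking of Branicky (1995), and the idea from hybrid automata of storing counters in timers (Henzinger et al., 1998). Our upper bound adapts the modulus-of-continuity method for parabolic equations (Andrews and Clutterbuck, 2009).

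## 2 Problem Setup

**Discounted MDP and sampling model.** Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$ and $\gamma\in(0,1)$. Let $\mathcal T$ be its Bellman optimality operator, with fixed point $Q^\star$. Data come from one trajectory of a fixed behavior policy $\pi_b$.

**Assumption 1 (Ergodic behavior policy).** The policy $\pi_b$ has full support, and its state chain is irreducible and aperiodic, with stationary distribution $d$.

An *instance* is an MDP together with such a policy.

**V-share and its limiting ODE.** Let $\delta_t=r(s_t,a_t)+\gamma\max_aQ_t(s_{t+1},a)-Q_t(s_t,a_t)$. V-share updates every action of the visited state by

$$Q_{t+1}(s_t,a)=Q_t(s_t,a)+\alpha_t\Big(1+\beta\frac{\mathbf 1\{a=a_t\}}{\pi_b(a|s_t)}\Big)\delta_t,\qquad\beta>0.\tag{1}$$

Its limiting ODE is

$$\dot Q=h_\beta(Q):=D(B+\beta I)(\mathcal TQ-Q),\tag{2}$$

where $D$ multiplies by $d(s)$ and $B$ averages over actions under $\pi_b$. The single-timescale results of Saha et al. assume $\beta>(1+\gamma-2\min_{s,a}\pi_b(a|s))H$. With two or more actions, this forces $\beta>\gamma H$.

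With two equally likely actions, (1) contains two algorithms of Daley et al. (2025). Hard RDQ is the case $\beta=1/2$. Tabular dueling Q-learning is the case $\beta=1$ with halved stepsizes.

## 3 Main Results

### 3.1 Asymptotic Guarantees

**Theorem 3.1 (Convergence without contraction).** Under Assumption 1, suppose that either

1. $1+\beta\ge7\sqrt{H\log(eH)}$, or
2. $d$ is uniform and $1+\beta\ge4\sqrt H$.

Then every solution of (2) converges to $Q^\star$. If $\alpha_t=\alpha_0/(t+t_0)^p$ with $\alpha_0,t_0>0$ and $p\in(1/2,1]$, then $Q_t\to Q^\star$ almost surely.

**Proof sketch.** We measure how fast a solution varies in time, instead of its distance from $Q^\star$. The action-specific update smooths in time, and this absorbs the first-order effect of sharing. Discounting absorbs the second-order remainder. Appendix A gives the proof.

*Implications of Theorem 3.1.* The weight needed for almost-sure convergence drops from order $H$ to nearly $\sqrt H$, for every behavior policy.

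### 3.2 A Matching Lower Bound

**Theorem 3.2 (The logarithm is necessary).** There is an absolute constant $c>0$ with the following property. Whenever $1+\beta\le c\sqrt{H\log(eH)}$, there is an instance on which (2) has a nonconstant periodic solution.

**Proof sketch.** A wave passes through $\Theta(H)$ layers of states whose visitation rates increase geometrically. Sharing and maximization turn the steep edge of the incoming wave into a small step in each of $\Theta(H)$ layers. After later smoothing, each step contributes relative slope of order $(1+\beta)^{-1}\sqrt{\log H/H}$. Together the steps rebuild the edge, and Schauder's theorem closes the loop. Appendix B gives the proof.

*Implications of Theorem 3.2.* The threshold for (2) to converge on all instances is $\Theta(\sqrt{H\log H})$.

The theorem also limits finite-time guarantees. Start (1) on the orbit with constant stepsize $\alpha$. For each fixed $\tau$, finite-horizon averaging (Kushner and Yin, 2003) gives $Q_{\lfloor\tau/\alpha\rfloor}\to Q(\tau)$ in probability as $\alpha\to0$. The orbit stays at positive distance from $Q^\star$. Hence no bound

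$$\mathbb E\|Q_k-Q^\star\|_\infty^2\le C_1e^{-C_2\alpha k}+o_{\alpha\to0}(1)$$

can hold, even with instance-dependent $C_1,C_2>0$. This is the form of Theorem 3.2 of Saha et al.

### 3.3 Undecidability

**Theorem 3.3 (V-share runs arbitrary programs).** Fix rational $\alpha_0,\beta>0$ and rational $\gamma$ with $1+2\beta\le\sqrt H/10$. From a Turing machine and its input, one can compute an integer $t_0$ and an instance with two actions, uniform $\pi_b$, uniform $d$, and algebraic transition probabilities and rewards, such that the following holds.

Run (1) from $Q_0=0$ with $\alpha_t=\alpha_0/(t+t_0)$. With probability at least $0.99$:

- if the machine halts, then $Q_t\to Q^\star$;
- if it does not halt, then $\|Q_t-Q^\star\|_\infty\ge1/25$ for all $t$.

**Proof sketch.** Sharing lets a long cycle of states carry an undamped wave. Maxima over actions act as switches that make such waves grow or decay at exact rates, so their log-amplitudes can store bits and unbounded counters. The program runs slowly enough that sampling noise decays faster than any wave. Halting damps all the waves. Appendix C gives the proof.

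*Implications of Theorem 3.3.* *First*, under uniform visitation, Theorem 3.1 is tight up to a constant for the sampled algorithm.

*Second*, no computable criterion separates the cases that converge with probability at least $0.99$ from those that converge with probability at most $0.01$.

*Third*, no computable time $T$ ensures $\mathbb P(\|Q_T-Q^\star\|_\infty<1/25)\ge1/2$ in all the former cases. That probability can be computed exactly, so such a $T$ would decide halting.

At $\gamma=0.999$, the last two conclusions cover V-share with $\beta=1$, hard RDQ, and tabular dueling Q-learning.

## 4 Discussion and Future Work

**Key take-aways.** Value sharing is safe at nearly the square root of the weight that contraction requires. Unequal state visitation costs the limiting ODE exactly a factor of order $\sqrt{\log H}$. Below order $\sqrt H$, even an instance-by-instance characterization of convergence is impossible.

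**Future work.** Theorem 3.1 gives no rate. We do not show that the orbit of Theorem 3.2 is attracting, so almost-sure convergence under nonuniform visitation remains open between $\sqrt H$ and $\sqrt{H\log H}$. Theorem 3.3 uses exactly tuned MDPs, a fixed initialization and inverse-linear stepsizes, and it makes no claim about generic instances.

# Appendix

## Overview of the Appendix

- **Appendix A** derives an integral form of (2) and proves Theorem 3.1.
- **Appendix B** uses that form to construct the periodic orbit.
- **Appendix C** embeds programs in two-action MDPs and controls the sampling noise.

Apart from $\varepsilon$ and $S_L$, new symbols are local to each appendix.

## A Convergence Without Contraction

### A.1 Integral form of the limiting ODE

Put $\varepsilon=1/(1+\beta)$. Let $E,E'$ be independent unit exponential variables, and define $S_Lf(\tau)=\mathbb Ef(\tau-LE)$. For bounded $f$, this is the solution of $L\dot y=f-y$ that is bounded in the past.

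Let $Q$ solve (2) and be bounded on $(-\infty,0]$. Write

$$f_{s,a}=(\mathcal TQ)(s,a),\qquad f_s=\sum_a\pi_b(a|s)f_{s,a}.$$

Call $L=1/(\beta d(s))$ the *time constant* of $s$. The average $v=\sum_a\pi_b(a|s)Q(s,a)$ solves $(1-\varepsilon)L\dot v=f_s-v$. The difference $y=Q(s,a)-v$ solves $L\dot y=f_{s,a}-f_s-y$. Since $S_{(1-\varepsilon)L}-S_L=\varepsilon S_{(1-\varepsilon)L}(I-S_L)$, we obtain

$$Q(s,a)=S_Lf_{s,a}+\varepsilon S_{(1-\varepsilon)L}(I-S_L)f_s.\tag{3}$$

Conversely, every continuous periodic solution of (3) solves (2).

### A.2 Solutions bounded in the past

**Lemma A.1.** Under either hypothesis of Theorem 3.1, every solution of (2) bounded on $(-\infty,0]$ equals $Q^\star$.

*Proof.* For an increasing concave function $\varphi$ chosen below, let

$$[f]=\sup_{\tau\le0,\ T>0}\frac{|f(\tau)-f(\tau-T)|}{\varphi(T)},\qquad K=\max_{s,a}[Q(s,a)].$$

Both choices of $\varphi$ give $K<\infty$, because $Q$ is bounded and Lipschitz. Maxima and averages do not increase $[\cdot]$, so $[f_{s,a}],[f_s]\le\gamma K$.

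Consider a state with $L=1$. We have

$$S_1f(\tau)-S_1f(\tau-T)=\int_0^Te^{-v}\big(f(\tau-v)-S_1f(\tau-T)\big)\,dv.$$

Its absolute value is at most $[f]\,\mathbb E\varphi(W)$, where $W=(T-E'+E)\mathbf 1\{E'<T\}$.

The function $(I-S_1)f$ is bounded by $[f]\varphi(1)$, and its increments over time $T$ are at most $2[f]\varphi(T)$. By (3), the increments of $Q(s,a)$ are therefore at most $\gamma K\big(\mathbb E\varphi(W)+2\varepsilon\varphi(T\wedge1)\big)$. We will show that

$$\mathbb E\varphi(W)+2\varepsilon\varphi(T\wedge1)\le(1+1/H)\varphi(T).\tag{4}$$

Then $K\le(1-H^{-2})K$. So $Q$ is constant, and (3) gives $Q=\mathcal TQ$.

*Case 1.* Take $\varphi(T)=T^{1-b}$ with $b=1/(2\log(eH))$. Since $\varphi$ is homogeneous, we may rescale to $L=1$ separately at each state.

Let $w=W/T$. Direct integration gives $\mathbb Ew=1$ and $\mathbb E|w-1|=(1-e^{-2T})/T\ge2/(1+2T)$. By Cauchy–Schwarz,

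$$\mathbb E(1-\sqrt w)^2\ge\tfrac14(\mathbb E|w-1|)^2\ge x^2/9,\qquad x:=\min(1,1/T).$$

Weighted AM–GM gives $w^{1-b}\le(1-2b)w+2b\sqrt w$. Hence $\mathbb Ew^{1-b}\le1-bx^2/9$.

It remains to check that $2\varepsilon x^{1-b}-bx^2/9\le1/H$. Note that $H^b\le\sqrt e$. For $x\le1/H$, the left side is at most $2\sqrt e\,\varepsilon/H\le1/H$. For $x\ge1/H$, it is at most

$$2\sqrt e\,\varepsilon x-bx^2/9\le9e\varepsilon^2/b\le49\varepsilon^2\log(eH)\le1/H.$$

*Case 2.* All time constants are equal, so rescale them to 1. Take $\varphi(T)=1-e^{-kT}$ with $k=H^{-1/2}$. Then

$$\mathbb E\varphi(W)=\varphi(T)-\frac{k^2}{1-k^2}(e^{-kT}-e^{-T})\le(1+k^2)\varphi(T)-k^2(1-e^{-T}).$$

Since $\varepsilon\le k/4$, we have $2\varepsilon\varphi(T\wedge1)\le k^2(T\wedge1)/2\le k^2(1-e^{-T})$. This proves (4). ∎

### A.3 Proof of Theorem 3.1

We first show that solutions starting in a bounded set are uniformly bounded. Otherwise there are solutions $Q^n$ that first reach norm $n$ at times $\tau_n$, and $\tau_n\to\infty$ by Grönwall's inequality. By Arzelà–Ascoli, a subsequence of $Q^n(\tau_n+\cdot)/n$ converges to a solution of the zero-reward ODE. The limit is bounded on $(-\infty,0]$ and has norm 1 at time 0, contradicting Lemma A.1.

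By the same lemma, $\{Q^\star\}$ is the only nonempty bounded invariant set. Hence every solution converges to $Q^\star$. With zero rewards, homogeneity and uniform boundedness also give Lyapunov stability, so the origin is globally asymptotically stable for the zero-reward ODE.

Now apply Liu et al. (2025, Theorem 7 and Corollary 8). Under their Assumptions 1–6, the iterates are almost surely bounded and approach a bounded invariant set of the limiting ODE. Their Assumption 5 requires the stability just proved. Saha et al. (Appendix B.3) verify the remaining conditions for every $\beta>0$. Thus $Q_t\to Q^\star$ almost surely. ∎

## B Construction of the Periodic Orbit

It suffices to treat large $H$, since for bounded $H$ the hypothesis is empty once $c$ is small. Below, $o(1)$ refers to $H\to\infty$ and is uniform in $\beta$, $i$ and $g$.

### B.1 Time constants

Let $m=\lfloor H\rfloor$ and $L_i=H^{-(1+i/m)/8}$ for $1\le i\le2m$. For $i\le m$, consider $\sum_{l=i+2}^{2m}L_lE_l$, with independent unit exponentials $E_l$. Let $\mu_i$ be its mean, $\sigma_i$ its standard deviation, and $k_i$ its density after centering. Summing a geometric series gives

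$$\sigma_i=(2+o(1))L_i\sqrt{H/\log H},\qquad\min_i\sigma_i\to\infty.\tag{5}$$

The standardized sums are asymptotically normal by Lyapunov's theorem, and their densities are log-concave. Log-concave densities that converge weakly to a continuous density converge uniformly (Cule and Samworth, 2010, Proposition 2). Therefore, uniformly in $x$,

$$\sqrt{2\pi}\,\sigma_ik_i(\sigma_ix)=e^{-x^2/2}+o(1).\tag{6}$$

Each $k_i$ has exponential tails. We can thus fix $R\ge10$, depending only on $H$, such that

$$\sqrt{2\pi}\,\sigma_i\int_{|\tau-u|\ge R/2}k_i(\tau-u)\,|dq(u)|\le\frac1{RH}\tag{7}$$

for every $20R$-periodic function $q$ with variation at most 2 per period.

### B.2 An ideal feedback map

Let $\mathcal K$ be the set of $20R$-periodic $C^1$ functions $g$ such that

- $g(0)=0$ and $-2\le g'\le1$;
- $g'\ge0.95$ on $[-1,1]$;
- $g'\le1/4$ on $[R,19R]$;
- $g\le0$ on $[-R,-1]$.

This set is nonempty, closed and convex. For $g\in\mathcal K$, put $G=\max(g,0)$ and

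$$\phi_i=S_{L_{i+1}}S_{(1-\varepsilon)L_i}S_{L_i}G',\qquad q_i(\tau)=\max_{0\le u\le5R}\big(2\phi_i(\tau-u)-1\big)_+,$$

$$w=\sum_{i=1}^m\gamma^{2m-i+1}\frac{\varepsilon L_i}2\,k_i*q_i,\qquad\Lambda=\max w'.$$

**Lemma B.1 (The edge is rebuilt).** For large $H$, we have $\Lambda\ge c_1\varepsilon\sqrt{H\log H}$ with an absolute constant $c_1>0$. Moreover, $\hat g=(w-w(0))/\Lambda$ satisfies

$$\hat g'\ge-1.2,\qquad\hat g'\ge0.97\text{ on }[-1,1],\qquad\hat g'\le0.2\text{ on }[R,19R],\qquad\hat g\le-\tfrac12\text{ on }[-R,-1].$$

*Proof.* We have $-2\le G'\le1$, with $G'\ge0.95$ on $(0,1)$ and $G'\le1/4$ on $(R,20R)$. The function $\phi_i$ averages $G'$ over a random delay of mean $o(1)$. So $\phi_i\le1$, $\phi_i(1)\ge0.95-o(1)$, and $\phi_i<1/2$ on $[R+1,20R]$.

It follows that, within one period, $q_i$ rises from 0 on $[0,R+1]$, is constant until $5R$, falls on $[5R,6R+1]$, and vanishes afterwards. Let $\nu_i$ be the restriction of $dq_i$ to $[0,R+1]$. It has mass at least $0.85$ on $[0,1]$ and at most $0.15$ elsewhere.

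Write $w'=\sum_iA_iz_i$, where

$$A_i=\frac{\gamma^{2m-i+1}\varepsilon L_i}{2\sqrt{2\pi}\,\sigma_i},\qquad z_i(\tau)=\sqrt{2\pi}\,\sigma_i\int k_i(\tau-u)\,dq_i(u).$$

By (6) and (7), for $|\tau|\le10R$,

$$z_i(\tau)\le\int e^{-(\tau-u)^2/(2\sigma_i^2)}\,d\nu_i(u)+o(1),\tag{8}$$

with equality up to $o(1)$ on $[-1,1]$. Using (6)–(8), we obtain:

- $z_i\ge0.85-o(1)$ on $[-1,1]$;
- $z_i\le0.15+o(1)$ on $[R,19R]$;
- $z_i\ge-1-o(1)$ everywhere;
- $z_i\ge-1/(RH)$ on $[-R,0]$.

Next let $|\tau|\le1$, $|\tau'|\le10R$ and $y=\min(1,|\tau'|/\sigma_i)$. The function $e^{-x^2/2}$ is 1-Lipschitz, and $1-e^{-x^2/2}\ge\min(1,x^2)/3$. Splitting $\nu_i$ at 1 gives

$$z_i(\tau')-z_i(\tau)\le0.15y-0.85y^2/3+o(1)\le0.02+o(1).$$

Sum these estimates with weights $A_i$. They give $\Lambda\ge(0.85-o(1))\sum_iA_i$ and the three bounds on $\hat g'$. They also give $\hat g\le\hat g(-1)+o(1)$ on $[-R,-1]$. Finally, (5) and $\gamma^{2m}\ge e^{-2}-o(1)$ show that $\sum_iA_i$ is at least a constant times $\varepsilon\sqrt{H\log H}$. ∎

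Choose $c$ in Theorem 3.2 small enough that $\Lambda\ge3$.

### B.3 The MDP

Let $\Theta$ be a grid of spacing $\Delta$ in $\mathbb R/20R\mathbb Z$, and let $\bar\mu_i$ be $\mu_i$ rounded to the grid. Let $\mathcal U$ consist of the grid points in $[0,5R]$ and an extra symbol $*$.

The actions are $\mathcal U\cup\{\bot\}$. The behavior policy plays $\bot$ with probability $1-\eta$ and is otherwise uniform on $\mathcal U$. There are three kinds of state. The parameters $M$, $r_0$ and $p$ are chosen later.

- **Hub $o$.** Every action has reward 0 and stays at $o$ with probability $1-\eta$. Otherwise it moves to a layer state $(\theta,i,u)$ chosen with probability proportional to $1/L_i$.
- **Layer states $(\theta,i,u)\in\Theta\times\{1,\dots,2m\}\times\mathcal U$.**
  - Action $u'\in\mathcal U$ moves to $(\theta,i-1,u')$, or to $o$ if $i=1$. Its reward is $\gamma\varepsilon L_i/2$ if $i\le m$ and $u=*$, and 0 otherwise.
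  - Action $\bot$ has reward $-M$. It moves to source $\theta+u-\bar\mu_i$ if $i\le m$ and $u\ne*$, and to $o$ otherwise.
- **Sources $\theta\in\Theta$.** Action $\bot$ has reward 0 and moves to $o$. Every other action has reward $r_0$ and moves to $(\theta,2m,*)$ with probability $p$, and otherwise to $o$.

Assumption 1 holds for $\eta\in(0,1)$. As $\eta\to0$, the ratio $d(\theta,i,u)/\eta$ tends to the hub's jump distribution, uniformly in $p$. After one common rescaling of time, the time constants of the layer states therefore tend to $L_i$. The sources share a time constant $L_{\rm src}$. Its limit is positive and at most $L_1/(|\mathcal U|-1)$, so that limit tends to 0 with $\Delta$.

### B.4 Closing the loop

Fix $(g,p)\in\mathcal K\times[0,1]$. We seek periodic functions $U(s)$ to play the role of $\max_aQ(s,a)$. Compute $Q$ from $U$ by (3), with $f_{s,a}=r(s,a)+\gamma\sum_{s'}P(s'|s,a)U(s')$, and impose

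$$U(\theta)=Q(\theta,\bot)+G(\cdot-\theta)\ \text{ at sources},\qquad U(s)=\max_{a\ne\bot}Q(s,a)\ \text{ elsewhere}.\tag{9}$$

The constants $M$ and $r_0$ drop out of (9), because $I-S_L$ annihilates constants.

Order the states as hub, sources, layer 1, …, layer $2m$. Each equation is 3-Lipschitz in earlier groups. The hub's equation is $\gamma$-Lipschitz in $U(o)$, and all other dependencies are $O(\eta)$. For small $\eta$, (9) is thus a contraction in a weighted sup norm. Its unique solution is continuous in $(g,p)$. By uniqueness, shifting $\theta$ shifts the solution in time.

In the limit $\eta=0$, we have $U(o)=0$ and $U(\theta)=G(\cdot-\theta)$. Put $F_1=0$ and $F_i=\gamma\max_uS_{L_i}U(0,i-1,u)$ for $i\ge2$. Since $(I-S_L)G=LS_LG'$, for $i\le m$ and $u\ne*$ we have

$$U(0,i,u)=F_i+\gamma\varepsilon L_i\,S_{(1-\varepsilon)L_i}S_{L_i}G'(\cdot+\bar\mu_i-u),\qquad U(0,i,*)=F_i+\tfrac12\gamma\varepsilon L_i.$$

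Hence

$$F_{i+1}=\gamma S_{L_{i+1}}F_i+\mathbf 1\{i\le m\}\,\tfrac12\gamma^2\varepsilon L_i\big(1+q_i^\Delta(\cdot+\bar\mu_i)\big),$$

where $q_i^\Delta$ is $q_i$ with the maximum restricted to the grid. The functions $\phi_i$ are Lipschitz uniformly over $\mathcal K$, so $q_i^\Delta\to q_i$ uniformly as $\Delta\to0$. Unrolling the recursion shows that $F_{2m}'\to w'$ uniformly, and these derivatives are equicontinuous.

For $\eta>0$, define

$$\tilde w=S_{L_{\rm src}}\big(U(0,2m,*)-U(o)\big),\qquad\tilde\Lambda=\max\tilde w'.$$

Taking first $\Delta$ and then $\eta$ small makes $\|\tilde w'-w'\|_\infty$ arbitrarily small, uniformly in $(g,p)$. By the slack in Lemma B.1, the map

$$(g,p)\mapsto\Big(\frac{\tilde w-\tilde w(0)}{\tilde\Lambda},\ \frac1{\gamma\tilde\Lambda}\Big)$$

sends $\mathcal K\times[0,1]$ continuously into itself. Its image is relatively compact, because the functions $\tilde w'$ are uniformly Lipschitz. Schauder's theorem gives a fixed point.

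At this fixed point, set $r_0=-\tilde w(0)/\tilde\Lambda$. For $a\ne\bot$, (3) gives

$$Q(\theta,a)-Q(\theta,\bot)=r_0+\gamma p\,\tilde w(\cdot-\theta)=g(\cdot-\theta).$$

Take $M$ so large that $\bot$ is never greedy at a layer state. Then $U=\max_aQ$ at every state, so $Q$ is a periodic solution of (2). It is nonconstant because $g$ is. A positive affine change of the rewards puts them in $[0,1]$ and transforms solutions affinely. This proves Theorem 3.2. ∎

## C Undecidability: Detailed Proofs

### C.1 Programs made of oscillators

Consider oscillators $x\in\mathbb D:=\{x\in\mathbb C^n:\max_j|x_j|\le2\}$. For $x_j\ne0$, write $x_j=e^{2\pi(-y_j+i\varphi_j)}$ and call $y_j$ its *depth*.

A *guard* is a computable Lipschitz function on $\mathbb D$ that is invariant under a common rotation of all coordinates. It is *true* where it is at least 1 and *false* where it is at most $-1$. Minimum, maximum and negation implement $\wedge,\vee,\neg$. Let $[y_j>(a,b)]$ denote a guard, affine in $|x_j|$, that is false for $y_j\le a$ and true for $y_j\ge b$.

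An *oscillator program* consists of frequencies $f_j\in\{0,1\}$ and finitely many *rules* $(j,v,g)$, each with a rational speed $v$ and a guard $g$. If $v<0$, we require $g$ to be false whenever $y_j\le0$.

A *$\zeta$-run* is an absolutely continuous path in $\mathbb D$, with nonzero coordinates, such that:

- $\dot y_j=\sum_{\text{rules on }j}v\theta+e_j$, where each time-dependent factor $\theta\in[0,1]$ equals 1 when its guard is true and 0 when it is false;
- $\dot\varphi_j=f_j+e_j'$ whenever all guards on $j$ are false;
- $\sum_j\big(|y_j(0)|+|\varphi_j(0)|+\int|e_j|+\int|e_j'|\big)\le\zeta$.

Every $\zeta$-run, on any time interval, satisfies $y_j\ge-\zeta$.

**Lemma C.1.** From a Turing machine and its input, one can compute an oscillator program and $\zeta\le1/400$ with the following property. In every infinite $\zeta$-run, $x\to0$ if the machine halts, and $|y_1|\le\zeta$ at all times otherwise.

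*Proof.* A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and it halts if there is none. Turing machine halting reduces effectively to FRACTRAN halting (Conway, 1987).

Let $n_0$ be the initial integer and $M$ the product of the denominators. The current residue $l$ modulo $M$ either is terminal or determines a multiplier $a_l$. The following finite controller therefore simulates the program with two counters, initially zero. Each tick lasts one time unit, and "drain" decreases a counter at unit speed until it reaches 0.

```
one tick: add n0 to X
repeat
   l := 0
   while X > 0, one tick: drain X, add 1 to Y, l := l+1 mod M
   one tick: drain X
   if l is terminal: turn on the stop bit and idle forever
   while Y > 0, one tick: drain Y, add a_l to X
   one tick: drain Y
```

Encode the controller's state in bits, initially zero, including one bit for each command. At each integer time, the next state is a Boolean function of these bits and the two zero tests. The counters are then multiples of $1/M$. Put $V=\max(1,n_0,\max_la_l)$ and $\zeta=1/(400MV)$.

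*Clock.* Oscillators 1 and 2 have frequencies 0 and 1. They carry only the shutdown rule below. Until shutdown, $\varphi_2-\varphi_1$ is within $\zeta$ of the current time. Using $x_2\bar x_1/\max(|x_1x_2|,1/2)$, define a guard $W_1$ that is true when this phase lies in $[2\zeta,5\zeta]$ modulo 1 and false outside $(\zeta,6\zeta)$.

In each tick, $W_1$ is then true for at least time $\zeta$ and false outside the first $7\zeta$. Define $W_2$ in the same way for the next $7\zeta$.

*Bits.* Each bit has a main oscillator and a buffer oscillator, both read by $[y_j>(1/3,2/3)]$. To write the value of a guard $g$ during window $W$, use the rules

$$\big(j,\ 2/\zeta,\ W\wedge g\wedge\neg[y_j>(0.9,1)]\big),\qquad\big(j,\ -2/\zeta,\ W\wedge\neg g\wedge[y_j>(0,0.1)]\big).$$

The depth stays in $[-\zeta,1+\zeta]$. If $g$ has one truth value throughout the window, the depth ends within $0.1+\zeta$ of that value. It stays there until the opposite value is written.

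During $W_1$, write the next state into the buffers. During $W_2$, copy the buffers into the main oscillators. A main bit can then read incorrectly only during the first $14\zeta$ of a tick in which it changes.

*Counters.* Each counter is the depth of an oscillator. Adding $v$ is a rule of speed $v$, guarded by its command bit. Draining is a rule of speed $-1$, guarded by its command bit and $[y_j>(0,\zeta)]$. The test for a positive counter is $[y_j>(\frac1{3M},\frac2{3M})]$.

We verify correctness by induction over ticks. Each counter repeats a cycle consisting of one uninterrupted addition and one uninterrupted drain. The extra drain tick leaves its depth in $[-\zeta,2\zeta]$, so errors do not carry over between cycles. Within a cycle, each of the four command changes costs at most $14V\zeta$. The initial error, the perturbation and the cutoff near zero cost at most $6\zeta$ in total.

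Thus, throughout the first window, the depth is within $69V\zeta<1/(3M)$ of the counter's value at the start of the tick. Both zero tests are correct, which completes the induction.

*Shutdown.* Add an oscillator $Z$ with a rule of speed 1, guarded by the stop bit or $[y_Z>(1/3,2/3)]$. Give every oscillator a rule of speed $1+2/\zeta$, guarded by $[y_Z>(1,2)]$.

Until the stop bit is written, $y_Z\le\zeta$ and these rules are inactive. Once it is set, $y_Z$ reaches 1 and then keeps increasing through its own guard. Eventually every depth grows at speed at least 1, up to an integrable error. So $x\to0$. ∎

### C.2 An undamped wave

Call the actions $\pm$, and suppose that $\pi_b$ and $d$ are uniform. Put $\xi=1/(1+2\beta)$, so that $1-\gamma\le\xi^2/100$. In the time variable $\tau_t=2\beta(1+\beta)\xi|\mathcal S|^{-1}\sum_{k<t}\alpha_k$, equation (2) becomes

$$J\dot Q(s,\cdot)=(\mathcal TQ-Q)(s,\cdot),\qquad J=\begin{pmatrix}1&-\xi\\-\xi&1\end{pmatrix}.\tag{10}$$

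Define

$$N=\lceil64/\xi\rceil,\quad\vartheta=2\pi/N,\quad\lambda=\gamma^2e^{i\vartheta},\quad\omega=\operatorname{Im}\lambda,\quad\chi=\frac{1-\operatorname{Re}\lambda}{i\xi\omega},\quad\mu=(1+i\omega)\chi-i\xi\omega.$$

We have $0.094\xi\le\omega\le0.1\xi$ and $1-\operatorname{Re}\lambda\le0.025\xi^2$. Hence $|\chi|\le0.27$ and $|\mu|\le0.38<\gamma^2/2$. The following kernels on $\mathbb Z_N$ are therefore doubly stochastic:

$$P_+(l,l')=\mathbf 1\{l'=l+1\},\qquad P_-(l,l')=\frac{1+2\operatorname{Re}\big(\gamma^{-2}\mu e^{i(l-l')\vartheta}\big)}N.$$

Consider (10) on this ring with discount $\gamma^2$, always bootstrapping from action $+$. The Fourier modes decouple. The coefficients $(q_+,q_-)$ of mode 1 evolve under

$$A=J^{-1}\begin{pmatrix}\lambda-1&0\\\mu&-1\end{pmatrix},\qquad A\binom1\chi=i\omega\binom1\chi.$$

The other eigenvalue has negative real part, because $\operatorname{tr}A=(\lambda-2+\xi\mu)/(1-\xi^2)$.

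For a mode $m\notin\{0,\pm1\}$, an eigenvalue $z$ with $\operatorname{Re}z\ge0$ would satisfy

$$1=\frac{\gamma^2e^{im\vartheta}}2\Big(\frac1{1+(1+\xi)z}+\frac1{1+(1-\xi)z}\Big).$$

The right side has modulus less than 1, so these modes are exponentially stable.

### C.3 Embedding a program in an MDP

**The target system.** Index the rules of Lemma C.1 by $k$. Finite sums of terms $\pm|\ell(x)|$, with $\ell$ real-affine and rational, are dense in $C(\mathbb D)$ (Leshno et al., 1993). By enumeration, find such a sum $\hat g_k$ with $|\hat g_k-4g_k|<1$ on $\mathbb D$.

For real $w$, define

$$\Gamma(w,c)=\frac w2+\frac{|c+w|-|c-w|}4.$$

It equals $\theta w$ for some $\theta\in[0,1]$, with $\theta=1$ if $c\ge|w|$ and $\theta=0$ if $c\le-|w|$. For complex $w$, apply it to the real and imaginary parts. We will realize the system

$$\dot x=i\omega x+\delta^3F(x,c),\qquad(1+\xi)\dot c_k=\hat g_k(x)-c_k,\tag{11}$$

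where $F_j=if_jx_j-\sum_{k\text{ on }j}v_k\Gamma(x_j,c_k)$ and $\delta>0$ is a small rational number.

**States.** Use one ring $\{(j,l):l\in\mathbb Z_N\}$ for each oscillator, a reference state $o$, and one *unit* state for each absolute value:

- A term $|\ell(x)|$ in $\hat g_k$ gets a unit of the first kind, with argument $\ell(x)$ and scale $\delta_s=\delta$.
- A term $|c_k+\ell(x)|$ in $F$ gets a unit of the second kind, with argument $c_k+\ell(x)$ and scale $\delta_s=\delta^2$.

The number of states does not depend on $\delta$.

**Transitions and rewards.** For $U\in\mathbb R^{\mathcal S}$, put

$$x_j^U=1+\frac2N\sum_lU(j,l)e^{-il\vartheta}.$$

Form $\hat g_k^U$ and $F^U$ by replacing each absolute value by its unit's output $(U(s)-U(o))/\delta_s$, and each remaining $x$ by $x^U$. Put $X^U=i\omega x^U+\delta^3F^U$. All these quantities are affine in $U$ and unchanged when a constant is added to $U$.

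Let $\pi_0$ be the distribution proportional to $1-\gamma$ on ring states and to 1 elsewhere, and write $\bar U=\pi_0^\top U$. Let $(\psi_+,\psi_-)^\top=J(1,\chi)^\top$. We define the MDP by listing $r(s,\pm)+\gamma\sum_{s'}P(s'|s,\pm)U(s')$:

$$\begin{aligned}
\text{ring state }(j,l):&\quad5\pm4+\gamma^2\big(P_\pm U(j,\cdot)\big)(l)+\gamma(1-\gamma)\bar U+\operatorname{Re}\big[\psi_\pm(i\omega+\delta^3F_j^U)e^{il\vartheta}\big],\\
\text{unit }s:&\quad5+\gamma\bar U\pm\delta_s\big[\hat g_k^U+\ell(x^U)+(1+\xi)\ell'(X^U)\big],\\
\text{state }o:&\quad5+\gamma\bar U.
\end{aligned}$$

Here $\ell'$ is the linear part of $\ell$, and $\hat g_k^U$ is omitted for units of the first kind.

Without the square-bracketed terms, these formulas give positive kernels that are doubly stochastic, by the choice of $\pi_0$. The bracketed terms add coefficients of size $O(\delta)$ with zero row sums. Their column sums also vanish under $\pi_b$, because they cancel over $l$ in rings and over $\pm$ in units. For small $\delta$, we thus have an instance with positive transition probabilities, uniform $d$, algebraic data, and rewards in $[0,10]$.

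### C.4 Perturbed solutions

Write (10) as $\dot Q=h(Q)$. Let $x(Q)$ denote $x^U$ with $U(j,l)=Q((j,l),+)$.

**Lemma C.2.** Fix $\kappa_0>0$, and let $\delta$ be sufficiently small. Suppose that

$$\|Q(0)\|_\infty\le\delta^6,\qquad\|\dot Q-h(Q)\|_\infty\le\delta^6e^{-\kappa_0\tau}$$

on an interval starting at 0. Then $\|Q\|_\infty\le R_0$ there, for a computable constant $R_0$. If the interval is $[0,\infty)$, then $Q\to Q^\star$ when the machine halts, and $|x_1(Q)|\ge0.9$ throughout when it does not. In both cases $x(Q^\star)=0$.

*Proof.* Implied constants and the rate $\kappa>0$ below are computable and independent of $\delta$. We may decrease $\kappa$ finitely many times.

In Steps 1–3, replace $h$ by the field $h^+$ that bootstraps from action $+$ at ring states, and allow errors $\delta^5$ in place of $\delta^6$. A path on a finite interval can be continued with zero error. Let $U$ be the vector of bootstrapped values, and put $x=x(Q)$.

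**Step 1: the path follows (11).** On each ring, the stable Fourier modes are $O(\delta^5e^{-\kappa\tau})$. Mode 1 is forced along the eigenvector $(1,\chi)$. Apart from the error, $q_--\chi q_+$ therefore obeys an unforced stable equation, so it is also $O(\delta^5e^{-\kappa\tau})$. Since $x_j=1+q_+$,

$$\dot x=X^U+O(\delta^5e^{-\kappa\tau}).\tag{12}$$

Write $Q(s,\pm)=m_s\pm u_s$. The means of the units obey the same equation as $m_o$, and $u_o$ is unforced. So the output of unit $s$ is $|u_s|/\delta_s+O(\delta^3e^{-\kappa\tau})$.

Define $c_k$ by the second equation of (11), with $c_k(0)=\hat g_k(x(0))$. Let $E_s$ be $u_s/\delta_s$ minus the argument of unit $s$, so that $E_s(0)=O(1)$. By (12), the term $(1+\xi)\ell'(X^U)$ cancels the derivative of $\ell(x)$. This leaves

$$(1+\xi)\dot E_s=-E_s+\big(\hat g_k^U-\hat g_k(x)\big)+O(\delta^3e^{-\kappa\tau}),$$

without the middle term for units of the first kind. Thus $E_s=O(e^{-\kappa\tau})$, first for those units and then for the others. Consequently,

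$$\dot x=i\omega x+\delta^3F(x,c)+O(\delta^3e^{-\kappa\tau}).\tag{13}$$

**Step 2: the path gives a run.** Since $|F_j|\le C|x_j|$, equation (13) implies $|x_j|\ge\frac12e^{-C\delta^3\tau}$ for small $\delta$. The error in (13), divided by $|x_j|$, therefore has integral $O(\delta^3)$.

While $x\in\mathbb D$, the path $z=e^{-i\omega\tau}x$ has speed $O(\delta^3)$. So does $g_k(x)=g_k(z)$. The equation for $c_k$ then gives

$$|c_k-4g_k(x)|\le1+O(\delta^3)\le2.$$

A true guard forces $c_k\ge2$, and a false guard forces $c_k\le-2$. By the properties of $\Gamma$, the path $z$ is a $\zeta$-run in the time variable $\delta^3\tau/(2\pi)$. Its depths are at least $-\zeta$, so it never leaves $\mathbb D$, and Lemma C.1 applies. In the nonhalting case, $|x_1|\ge e^{-2\pi\zeta}>0.9$.

**Step 3: gaps and limits.** At ring state $(j,l)$, the gap $Q(\cdot,+)-Q(\cdot,-)$ equals

$$8(1-e^{-\tau/(1+\xi)})+\operatorname{Re}\big[(1-\chi)(x_j-1)e^{il\vartheta}\big]+O(\delta^5).$$

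We have $|\dot x_j|\le1$ and $|x_j|\le2$. The gap is therefore at least

$$0.7\min(\tau,3)-O(\delta^5).\tag{14}$$

The last term is absent for the unperturbed solution from zero.

All half-differences $u_s$ are now known to be bounded. The vector of state means solves

$$(1-\xi)\dot m=(\gamma\bar P-I)m+\bar r+\gamma\bar P(U-m)+O(\delta^5e^{-\kappa\tau}),$$

where $\bar P$ and $\bar r$ are averages over the two actions. Each entry of $U-m$ is $u_s$ or $|u_s|$, and $\gamma\bar P-I$ is stable. So $m$ is bounded, and it converges whenever all the $u_s$ do.

If $x\to0$, then $c_k\to\hat g_k(0)$ and all the $u_s$ converge. The limit of $Q$ is an equilibrium of $h^+$ with positive ring gaps, so it is $Q^\star$.

To identify $x(Q^\star)$ for any program, start the unperturbed field $h^+$ as follows. On each ring, take $(q_+,q_-)=-(1,\chi)$, mean gap 8, and no other nonzero modes. Take $u_o=0$, and give each unit $m_s=m_o$ and $E_s=0$ at $(x,c)=(0,\hat g(0))$. Then $x$ stays at 0, all the $u_s$ stay constant, and the ring gaps are positive. The path converges to $Q^\star$, so $x(Q^\star)=0$.

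**Step 4: the true field.** By (14), the unperturbed $h^+$ solution from zero also solves $\dot Q=h(Q)$. For a path satisfying the hypotheses of the lemma, Grönwall's inequality then shows that the ring gaps are at least $-O(\delta^6)$ on $[0,1]$. Hence $h(Q)-h^+(Q)=O(\delta^6)$ there.

Steps 1–3 therefore apply up to the first time $\tau\ge1$ at which a ring gap is nonpositive. By (14), there is no such time. ∎

### C.5 Sampling noise and proof of Theorem 3.3

With $\alpha_t=\alpha_0/(t+t_0)$, we have $\tau_{t+1}\le C_0(2+\log(1+t/t_0))$, where $C_0$ depends only on $\alpha_0$, $\beta$ and $|\mathcal S|$. Set $\kappa_0=1/(4C_0)$, and then fix $\delta$ by Lemma C.2. From here on, constants may depend on the MDP but not on $t_0$.

Let $T$ be the first time at which $\|Q_t\|_\infty>R_0+1$. Write $Q_{t+1}=Q_t+\alpha_t(h_\beta(Q_t)+n_t)$. The Poisson equation for the finite ergodic state chain gives

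$$n_t=M_{t+1}+G(Q_t,s_t)-G(Q_t,s_{t+1}).$$

Here $M_{t+1}$ is a martingale difference, $G$ is Lipschitz in $Q$, and both are bounded for $t<T$.

Let $Z_t=\sum_{t\le k<T}\alpha_kn_k$. Summation by parts bounds the contribution of $G$ by $O(1/(t+t_0))$. On the block $2^jt_0\le t+t_0<2^{j+1}t_0$, Doob's inequality then gives $\mathbb E\max_t\|Z_t\|_\infty^2\le C/(2^jt_0)$. Summing over blocks,

$$\mathbb P\big(\|Z_t\|_\infty\le(t+t_0)^{-1/4}\text{ for all }t\big)\ge1-Ct_0^{-1/2}.$$

Work on this event. For $t<T$, the sequence $\tilde Q_t=Q_t+Z_t$ satisfies $\tilde Q_{t+1}=\tilde Q_t+\alpha_th_\beta(Q_t)$. Its linear interpolation at the times $\tau_t$ starts within $t_0^{-1/4}$ of zero. It solves (10) with error

$$O\big((t+t_0)^{-1/4}\big)\le Ct_0^{-1/4}e^{-\kappa_0\tau}.$$

All these constants are computable from the MDP. We can therefore compute $t_0\ge20^4$ for which the event has probability at least $0.99$ and Lemma C.2 applies. If $T$ were finite, then $Z_T=0$ would give $\|Q_T\|_\infty\le R_0$, a contradiction. So $T=\infty$.

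If the machine halts, then $Q_t=\tilde Q_t-Z_t\to Q^\star$. Suppose it does not. The function $x_1$ is 2-Lipschitz in the sup norm, so $|x_1(Q_t)|\ge0.8$ for every $t$. Since $x_1(Q^\star)=0$, this gives $\|Q_t-Q^\star\|_\infty\ge0.4$.

Finally, divide all rewards by 10. They now lie in $[0,1]$, and both $Q_t$ and $Q^\star$ are divided by 10. The lower bound becomes $1/25$, which proves Theorem 3.3. ∎
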